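\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cnd}[thm]{Condition}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\e}{\varepsilon}

\title{A Short Proof of Threshold Optimality for Long-Term Average Impulse Control of a Growth Model with Two Revenue Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main result of Helmes, Stockbridge and Zhu (2026) on long-term average impulse control of a one-dimensional diffusion. We keep their boundary conditions, their bounded, nonnegative, increasing running reward, and their assumption that some two-threshold policy is better than never intervening. The result is that a two-threshold policy is optimal, and that the best pair of thresholds is unique when the reward rate is single-peaked. One compactness estimate replaces the boundary asymptotics of the original proof, and no renewal theory is needed. The upper bound holds without their transversality condition, and it implies that condition for the optimal policy. For a single-peaked reward rate and an analogous profitability assumption, the method also solves the related singular control problem.
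\end{abstract}

\section{Introduction}

This paper revisits the long-term average impulse control problem solved by \citet{HSZ26}, referred to below as HSZ. Its purpose is to prove their main result by a shorter argument and with no additional hypotheses.

A resource that is left alone evolves on an interval $\I=(a,b)$ according to
\begin{equation}\label{e:X0}
dX_0(t)=\mu(X_0(t))\,dt+\sigma(X_0(t))\,dW(t),\qquad X_0(0)=x_0\in\I,
\end{equation}
where $W$ is a standard Brownian motion. A policy $R=\{(\tau_k,Y_k)\}_{k\ge1}$ removes the amount $Y_k$ at time $\tau_k$, so that the state becomes
\begin{equation}\label{e:X}
X(t)=x_0+\int_0^t\mu(X(u))\,du+\int_0^t\sigma(X(u))\,dW(u)-\sum_{\tau_k\le t}Y_k .
\end{equation}
Each unit removed sells at a net price $p>0$, and each intervention costs $K>0$. The stock also earns a running reward at rate $\gamma c(X(t))$, with $\gamma>0$. The profit up to time $t$ and its expectation are
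\[
\Pi(t):=\int_0^t\gamma c(X(u))\,du+\sum_{\tau_k\le t}(pY_k-K),\qquad J_t(R):=\EE[\Pi(t)].
\]
The aim is to maximize $J(R):=\liminf_{t\to\infty}t^{-1}J_t(R)$.

The natural candidates are the $(w,y)$-policies, which lower the state to $w$ whenever it reaches $y$. Their payoff is an explicit ratio $F(w,y)$. The main result of HSZ consists of their Propositions 4.2, 4.5 and 4.8, and is contained in Theorem~\ref{thm} below. It assumes the model Conditions~\ref{c:diff} and~\ref{c:c} and the profitability Condition~\ref{c:profit}. It asserts that $F$ has a maximizer and that the corresponding policy is admissible and optimal. If $\gamma c+p\mu$ is single-peaked (Condition~\ref{c:r}), the maximizer is unique.

HSZ obtain the maximizer from three asymptotic lemmas and a study of $F$ on five parts of the boundary of its domain. They use renewal theory to evaluate the threshold policies and to prove their admissibility. Their verification distinguishes entrance from natural boundaries, and finitely many interventions from infinitely many. The present proof replaces this work by three steps.
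\begin{enumerate}
\item A single inequality, valid on all of $\I$, places a superlevel set of $F$ in a compact set. This gives the maximizer.
\item A nonnegative test function that vanishes near $a$ bounds the profit of every policy, whatever the type of $a$ and the number of interventions.
\item One estimate for the candidate policy shows that it attains this bound. Combined with the bound, the same estimate gives its admissibility.
\end{enumerate}
The second step needs no transversality condition, so optimality holds in a class of policies that contains the one used by HSZ.

Several ingredients come from earlier work. The functions $\xi$, $g$, $F$, $h$ and $G$ and the identity \eqref{e:h} are those of HSZ, whose approach builds on \citet{HSZ17,HSZ18}. Linearizing a ratio at its optimal value is the classical device of \citet{Din67}. Related integral descriptions of optimal impulse thresholds appear in \citet{CS20}. In inventory models, restrictions on the class of policies were removed by \citet{HYZ17} with a comparison theorem and by \citet{HSZ18} with weak convergence.

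For ergodic singular harvesting, \citet{CHS22} treat a potential that is unbounded below by perturbing and truncating it. The closest precedent for our probabilistic steps is the proof of Proposition~4.5 of \citet{Saa26}, which evaluates reflection policies with no running reward and no fixed cost. That proof uses an explicit truncated test function of the same form as ours. It also derives its lower bound from a potential that is bounded above, as we do. What we add is the compactness estimate, a choice of truncation that preserves the fixed-cost inequality for all jumps, and the deduction of transversality from the upper bound.

Section~\ref{s:form} sets out the model, and Section~\ref{s:wy} introduces the threshold policies. Section~\ref{s:imp} states and proves the theorem. Section~\ref{s:sing}, which is not needed for that proof, treats singular control. Section~\ref{s:end} contains closing remarks.

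We write $x^\pm:=\max\{\pm x,0\}$ and $Bf(w,y):=f(y)-f(w)$. Values of functions at $a$ and $b$ are one-sided limits.

\section{Formulation}\label{s:form}

\noindent\textbf{\emph{Dynamics.}}
Let $-\infty<a<b\le\infty$. The coefficients $\mu$ and $\sigma$ are measurable, $\sigma^2>0$ on $\I$, and \eqref{e:X0} has a unique non-explosive weak solution, which is a regular diffusion. As in HSZ, all controlled processes are taken to be defined on one filtered probability space.

\begin{cnd}\label{c:diff}
\begin{itemize}
\item[(a)] The scale measure $dS$ and the speed measure $dM$ have the densities
\[
s(x)=\exp\Big\{-\int_{x_0}^x\frac{2\mu(v)}{\sigma^2(v)}\,dv\Big\},\qquad m(x)=\frac{2}{\sigma^2(x)s(x)} .
\]
\item[(b)] The boundary $a$ is non-attracting, that is, $\int_a^{x_0}dS=\infty$, and $b$ is natural. Moreover, $M(x):=\int_a^x dM$ is finite for $x\in\I$, and $s(x)M(x)\to\infty$ as $x\to b$.
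\item[(c)] The drift $\mu$ is continuous on $\I$ and has a finite limit at $a$.
\end{itemize}
\end{cnd}

Define the time potential $\xi(x):=\int_{x_0}^xM(v)\,dS(v)$. We use the following standard facts about boundaries \citep[Section~15.6]{KT81}. Since $b$ is natural, $\xi(b)=\infty$. The boundary $a$ is entrance if $\xi(a)>-\infty$ and natural otherwise. The state space is $\E=[a,b)$ in the first case and $\E=(a,b)$ in the second. In both cases,
\begin{equation}\label{e:proper}
\{x\in\E:|\xi(x)|\le C\}\ \text{ is compact for every }C<\infty .
\end{equation}
Started from any $w\in\E$, the diffusion almost surely lies in $\I$ at all positive times and reaches each $y\in(w,b)$.

\begin{defn}[Policies and Admissibility]\label{d:pol}
A \emph{policy} consists of stopping times $\tau_k\uparrow\infty$ and $\mathcal F_{\tau_k}$-measurable amounts $Y_k$ such that, when $\tau_k<\infty$, we have $Y_k>0$ and the new state lies in $\E$. The state satisfies \eqref{e:X} with $X(0-)=x_0$ and moves as the diffusion $X_0$ between interventions.

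If $a$ is entrance, every policy is \emph{admissible}. If $a$ is natural, a policy is \emph{admissible} when either $\tau_j=\infty$ for some $j$, or all $\tau_k$ are finite and
\begin{equation}\label{e:trans}
\lim_{t\to\infty}\limsup_{n\to\infty}t^{-1}\EE[\xi^-(X(t\wedge\beta_n))]=0 .
\end{equation}
Here $\beta_n:=\inf\{t\ge0:X(t)\notin(a_n,b_n)\}$, where $a_n\downarrow a$ and $b_n\uparrow b$ in $\I$.
\end{defn}

We never assume the transversality condition \eqref{e:trans}. It appears only because the result of HSZ includes the admissibility of the optimal policy.

\medskip
\noindent\textbf{\emph{Reward Structures.}}
The first condition below is used throughout. In the impulse problem, the second is needed only for uniqueness.

\begin{cnd}\label{c:c}
The function $c$ is continuous and nondecreasing, and $0\le c(a)<c(b)<\infty$.
\end{cnd}

\begin{cnd}\label{c:r}
For some $\hat x\le\tilde x$ in $\I$, the reward rate $r:=\gamma c+p\mu$ strictly increases on $(a,\hat x)$, is constant on $(\hat x,\tilde x)$, and strictly decreases on $(\tilde x,b)$.
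\end{cnd}

Define the running reward potential $g$ and the constant $\bar c$ by
\[
g(x):=\int_{x_0}^x\Big(\int_a^v c\,dM\Big)dS(v),\qquad
\bar c:=\begin{cases}c(b)&\text{if }M(b)=\infty,\\[2pt] M(b)^{-1}\int_a^b c\,dM&\text{if }M(b)<\infty.\end{cases}
\]

Let $Af:=\frac12\sigma^2f''+\mu f'$. If $f'=s\varphi$ with $\varphi$ locally absolutely continuous, then differentiation gives
\begin{equation}\label{e:A}
Af=\varphi'/m\quad\text{a.e.}
\end{equation}
It\^o's formula for semimartingales holds for functions with a locally absolutely continuous derivative \citep[Chapter~IV, Theorem~71]{Pro05}. By the occupation times formula and $\sigma^2>0$, a controlled process spends no time in a Lebesgue null subset of $\I$. Relations involving $Af$ are therefore needed only almost everywhere.

\section{$(w,y)$-Impulse Policies}\label{s:wy}

Let $\cR:=\{(w,y)\in\E\times\E:w<y\}$.

\begin{defn}[$(w,y)$-Policies]
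For $(w,y)\in\cR$, the policy $R^{(w,y)}$ moves the state to $w$ each time it reaches $y$. If $x_0\ge y$, it also does so at time $0$.
\end{defn}

The times between these interventions are independent, identically distributed, positive and finite. Hence every $\tau_k$ is finite and $\tau_k\uparrow\infty$. Define
\[
F(w,y):=\frac{p(y-w)-K+\gamma Bg(w,y)}{B\xi(w,y)},\qquad h(x):=\frac{p+\gamma g'(x)}{\xi'(x)} .
\]
The renewal reward theorem identifies $F(w,y)$ with $J(R^{(w,y)})$. This explains the definition but is not used in the proofs.

\begin{lem}\label{l:basic}
Assume Conditions~\ref{c:diff} and~\ref{c:c}. Then, for $x\in\I$,
\begin{gather}
0\le g'(x)\le\bar c\,\xi'(x),\label{e:key}\\
h(x)=\frac1{M(x)}\int_a^x r\,dM .\label{e:h}
\end{gather}
In particular, $F$ is finite and continuous on $\cR$, and $h(a)=r(a)$.
\end{lem}

\begin{proof}
The ratio $g'(x)/\xi'(x)$ is the $M$-average of $c$ over $(a,x)$. As $c$ is nondecreasing, this is at most $c(b)$, and at most the average over $(a,b)$ when $M(b)<\infty$. This proves \eqref{e:key}, which also shows that $g(a)$ is finite when $\xi(a)$ is.

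Next, $(1/s)'=\mu m$ is integrable near $a$, so $1/s$ has a finite limit at $a$. The limit is $0$, since otherwise $s$ would be integrable near $a$. Thus $1/s(x)=\int_a^x\mu\,dM$, which gives \eqref{e:h}.
\end{proof}

\section{Impulse Control Problem}\label{s:imp}

HSZ express the requirement that intervention be worthwhile as follows.

\begin{cnd}\label{c:profit}
$F(w,y)>\gamma\bar c$ for some $(w,y)\in\cR$.
\end{cnd}

\begin{thm}\label{thm}
Assume Conditions~\ref{c:diff}, \ref{c:c} and~\ref{c:profit}.
\begin{itemize}
\item[(i)] The function $F$ attains its supremum $F^*$ on $\cR$. Every maximizer $(w^*,y^*)$ satisfies $h(y^*)=F^*$. It satisfies $h(w^*)=F^*$ if $w^*>a$, and $h(a)\ge F^*$ if $w^*=a$. The latter case requires $a$ to be entrance.
\item[(ii)] Every policy $R$, admissible or not, satisfies $\limsup_{t\to\infty}t^{-1}J_t(R)\le F^*$.
\item[(iii)] For every maximizer, the policy $R^*=R^{(w^*,y^*)}$ is admissible and $t^{-1}J_t(R^*)\to F^*$. Hence $R^*$ is optimal.
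\item[(iv)] If Condition~\ref{c:r} also holds, the maximizer is unique, and $w^*$ and $y^*$ are the endpoints of the interval $\{x\in\I:h(x)>F^*\}$.
\end{itemize}
\end{thm}

\subsection{Existence of an Optimal Policy}

Set $\ell:=a+K/p$. An intervention from a state $y\le\ell$ cannot earn more than its fixed cost.

\begin{proof}[Proof of Theorem~\ref{thm}(i)]
Choose $\delta>0$ so that $L:=\{F\ge\gamma\bar c+\delta\}$ is nonempty. Since $\xi'\to\infty$ at $b$, there is $z\in\I$ with $\delta\xi'\ge2p$ on $[z,b)$. For $(w,y)\in L$, \eqref{e:key} and the choice of $z$ give
\[
K+\delta B\xi(w,y)\ \le\ p(y-w)\ \le\ p(z-w)^++\tfrac\delta2B\xi(w,y).
\]
The first inequality shows that $y-w\ge K/p$, so $\ell\le y<b$. The outer terms show that $w<z$ and $B\xi(w,y)\le C:=2p(z-a)/\delta$. Therefore
\[
\xi(\ell)-C\le\xi(w)<\xi(y)\le\xi(z)+C .
\]
By \eqref{e:proper} and $y-w\ge K/p$, the set $L$ lies in a compact subset of $\cR$. Hence $F$ attains its supremum $F^*$, and $\kappa:=F^*-\gamma\bar c>0$.

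Clearing the denominator in $F\le F^*$ gives
\begin{equation}\label{e:area}
\int_w^y(h-F^*)\,d\xi\le K\quad\text{on }\cR,\qquad\text{with equality exactly at the maximizers of }F.
\end{equation}
The assertions about $h$ follow by varying the endpoints of this integral. When $w^*=a$, the lower endpoint can move only to the right, which gives the inequality.
\end{proof}

Let $G:=F^*\xi-\gamma g$. Then $G'=s\psi$ with $\psi(x):=\int_a^x(F^*-\gamma c)\,dM$. By \eqref{e:key}, \eqref{e:A} and $F\le F^*$,
\begin{equation}\label{e:G}
G'\ge\kappa\xi'>0,\qquad AG+\gamma c=F^*,\qquad BG(w,y)\ge p(y-w)-K,
\end{equation}
and the last relation is an equality at each maximizer. When $a$ is natural, $G$ is unbounded below. The next lemma removes this difficulty at the cost of $\e$ in the rate.

\begin{lem}\label{l:V}
Assume Conditions~\ref{c:diff}, \ref{c:c} and~\ref{c:profit}, and let $\e>0$. There is a nondecreasing function $V$ on $[a,b)$ that vanishes near $a$, has a locally absolutely continuous derivative, and satisfies
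\begin{equation}\label{e:V}
AV+\gamma c\le F^*+\e\quad\text{a.e.},\qquad BV(w,y)\ge p(y-w)-K\quad\text{on }\cR .
\end{equation}
\end{lem}

\begin{proof}
Choose $\theta\in(a,\ell)$ so close to $a$ that
\begin{equation}\label{e:theta}
\gamma c(\theta)\le F^*\qquad\text{and}\qquad p(\theta-a)\le\e\int_\theta^\ell\big(M(v)-M(\theta)\big)\,dS(v).
\end{equation}
The first inequality can be met because $\gamma c(a)\le\gamma\bar c<F^*$. In the second, as $\theta\downarrow a$, the left side tends to $0$ while the right side is positive and increases.

Put $\psi_\e:=\psi+\e(M-M(\theta))$, so that $\psi_\e'=(F^*+\e-\gamma c)m$. This function strictly increases on $(a,\theta]$ from the value $-\e M(\theta)<0$, and $\psi_\e\ge\psi>0$ on $[\theta,b)$. It therefore has a single zero $\alpha\in(a,\theta)$. Define
\[
V(x):=\int_\alpha^{x\vee\alpha}\psi_\e\,dS .
\]
Then $V$ is nondecreasing and $V'=s\psi_\e^+$ is locally absolutely continuous. Below $\alpha$ we have $AV+\gamma c=\gamma c\le F^*$. Above $\alpha$, \eqref{e:A} gives $AV+\gamma c=F^*+\e$.

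It remains to check the jump inequality. If $w\ge\theta$, it follows from \eqref{e:G}, because $V'\ge G'$ on $[\theta,b)$. If $y\le\ell$, then $p(y-w)-K\le0\le BV(w,y)$. Otherwise $w<\theta<\ell<y$, and \eqref{e:theta} and \eqref{e:G} give
\[
BV(w,y)\ge BV(\theta,y)\ge BG(\theta,y)+p(\theta-a)\ge p(y-a)-K\ge p(y-w)-K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(ii)]
Take $V$ from Lemma~\ref{l:V} and extend it by $0$ to $(-\infty,a)$. Let $D_k\ge0$ be the decrease of $V(X)$ at the $k$th intervention. It\^o's formula and \eqref{e:V} give
\[
V(X(t))+\int_0^t\gamma c(X(u))\,du+\sum_{\tau_k\le t}D_k\ \le\ V(x_0)+(F^*+\e)t+N(t),
\]
where $N(t):=\int_0^t(\sigma V')(X(u))\,dW(u)$. The left side is nonnegative, and it is at least $\Pi(t)$ because $D_k\ge pY_k-K$. Thus the local martingale $N$ is bounded below on bounded time intervals, and $\EE[N(t)]\le0$ by Fatou's lemma. Consequently
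\begin{equation}\label{e:upper}
J_t(R)\le\EE[\Pi(t)^+]\le V(x_0)+(F^*+\e)t .
\end{equation}
Divide by $t$, let $t\to\infty$, and then let $\e\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(iii)]
Under $R^*$ we have $X(t)\le y^*$ for all $t\ge0$. Every intervention earns at least $p(y^*-w^*)-K=BG(w^*,y^*)>0$, with equality after time $0$. Hence $\Pi$ is nonnegative and nondecreasing, and $\Pi(t)$ is integrable by \eqref{e:upper}. After time $0$, the jumps of $\Pi$ and $G(X)$ cancel. By \eqref{e:G} and It\^o's formula,
\[
Q(t):=\Pi(t)+G(X(t))-F^*t
\]
is a continuous local martingale, and $Q(0)$ is deterministic.

If $w^*=a$, this use of It\^o's formula is justified as follows. In that case $G$ is bounded and continuous on $[a,y^*]$. For $\eta>0$, the state is in $\I$ from $\rho:=(\tau_k+\eta)\wedge\tau_{k+1}$ until $\tau_{k+1}$. So $Q(t\wedge\tau_{k+1})-Q(t\wedge\rho)$ is a local martingale that is bounded on bounded time intervals, uniformly in $\eta$. Letting $\eta\downarrow0$ shows that $Q(t\wedge\tau_{k+1})-Q(t\wedge\tau_k)$ is a martingale for each $k$, as required.

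On $[0,t]$, the process $Q$ is bounded above by the integrable variable $\Pi(t)+G(y^*)$. Localization and Fatou's lemma therefore give $\EE[Q(t\wedge\beta)]\ge Q(0)$ for every stopping time $\beta$. Also, $G'\ge\kappa\xi'$ and $G(x_0)=\xi(x_0)=0$ imply $G(x)\le G(y^*)^+-\kappa\xi^-(x)$ for $x\le y^*$. Since $\Pi(t\wedge\beta)\le\Pi(t)$, we obtain
\begin{equation}\label{e:lower}
F^*\,\EE[t\wedge\beta]+\kappa\,\EE[\xi^-(X(t\wedge\beta))]\le J_t(R^*)+C_0,\qquad C_0:=G(y^*)^+-Q(0).
\end{equation}
Taking $\beta=\infty$ gives $J_t(R^*)\ge F^*t-C_0$. Together with (ii), this shows that $t^{-1}J_t(R^*)\to F^*$.

If $a$ is natural, then $\beta_n\uparrow\infty$, because on a bounded time interval the path consists of finitely many pieces, each within a compact subset of $\I$. Taking $\beta=\beta_n$ in \eqref{e:lower} yields
\[
\kappa\limsup_{n\to\infty}\EE[\xi^-(X(t\wedge\beta_n))]\le J_t(R^*)-F^*t+C_0=o(t).
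\]
This is \eqref{e:trans}, so $R^*$ is admissible.
\end{proof}

\subsection{Uniqueness}

Assume Condition~\ref{c:r} and let $\lambda<\max r$. There are $a\le x_1<x_2\le b$ such that $r>\lambda$ on $(x_1,x_2)$ and $r<\lambda$ on $\I\setminus[x_1,x_2]$. By \eqref{e:h}, the function
\[
\phi_\lambda(x):=(h(x)-\lambda)M(x)=\int_a^x(r-\lambda)\,dM
\]
is therefore
\begin{equation}\label{e:shape}
\text{negative on }(a,x_1],\ \text{ strictly increasing on }(x_1,x_2),\ \text{ strictly decreasing on }(x_2,b).
\end{equation}
The first and last intervals may be empty.

\begin{proof}[Proof of Theorem~\ref{thm}(iv)]
Equality holds in \eqref{e:area} for some pair, and $K>0$. Hence $h>F^*$ somewhere, and $\max r>F^*$ by \eqref{e:h}. By \eqref{e:shape} with $\lambda=F^*$, the set $\{h>F^*\}$ is an interval $(w_1,y_1)$, and $h<F^*$ outside its closure. If a maximizer $(w^*,y^*)$ differed from $(w_1,y_1)$, then
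\[
\int_{w_1}^{y_1}(h-F^*)\,d\xi>\int_{w^*}^{y^*}(h-F^*)\,d\xi=K .
\]
Some compact subinterval of $(w_1,y_1)$ would then violate \eqref{e:area}.
\end{proof}

\section{The Singular Control Problem}\label{s:sing}

This section recovers Proposition~5.7 of HSZ, and the convergence of values and thresholds in their Proposition~7.1. Related ergodic harvesting problems are solved by \citet{AH22}, \citet{LLZ} and \citet{Saa26}, and we claim no new method here.

A \emph{singular control} is an adapted, nondecreasing, right-continuous process $Z$ with $Z(0-)=0$. It replaces the sum in \eqref{e:X} and must keep the state in $\E$. Its profit is
\[
\widehat\Pi(t):=\int_0^t\gamma c(X(u))\,du+pZ(t).
\]
It is \emph{admissible} if $a$ is entrance or \eqref{e:trans} holds. The \emph{$y$-reflection policy} removes $(x_0-y)^+$ at time $0$. Afterwards it is continuous, increases only when $X=y$, and keeps $X$ in $(a,y]$.

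\begin{prop}
Assume Conditions~\ref{c:diff}, \ref{c:c} and~\ref{c:r}, and suppose that $h^*:=\sup_\I h>\gamma\bar c$.
\begin{itemize}
\item[(i)] The function $h$ has a unique maximizer $\hat y\in\I$. It is the only point of $\I$ at which $h'=(r-h)m/M$ vanishes.
\item[(ii)] Every singular control satisfies $\limsup_{t\to\infty}t^{-1}\EE[\widehat\Pi(t)]\le h^*$. The $\hat y$-reflection policy is admissible and satisfies $t^{-1}\EE[\widehat\Pi(t)]\to h^*$.
\item[(iii)] Condition~\ref{c:profit} holds for all small $K>0$. As $K\downarrow0$, we have $F^*\to h^*$ and $w^*,y^*\to\hat y$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Since $r$ strictly increases near $a$, \eqref{e:h} gives $h^*>h(a)=r(a)$ and $h<\max r$ on $\I$. By \eqref{e:key}, $\limsup_{x\to b}h(x)\le\gamma\bar c<h^*$. So $h$ has a maximizer in $\I$. That point also maximizes $\phi_{h^*}$, so $r=h$ there. Conversely, suppose $r(x)=h(x)=\lambda$. Then $x\in\{x_1,x_2\}$ and $\phi_\lambda(x)=0$. By \eqref{e:shape}, $x=x_2$ and $h<\lambda$ elsewhere, so $x$ is the unique maximizer.

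(ii) Fix $\e>0$, and choose $\theta\in\I$ with $r\le h^*$ on $(a,\theta]$. The function $\chi:=-\phi_{h^*}+\e(M-M(\theta))$ strictly increases on $(a,\theta]$ from a negative value and is nonnegative on $[\theta,b)$. Let $\alpha$ be its zero in $(a,\theta]$ and put
\[
U(x):=p(x-a)+\int_\alpha^{x\vee\alpha}\chi\,dS,\qquad x<b .
\]
On $\E$ we have $U\ge0$, $U'\ge p$ and, by \eqref{e:A}, $AU+\gamma c\le h^*+\e$. Moreover $U(b)=\infty$, since $U'\ge\e(1-M(\theta)/M)\xi'$ on $[\theta,b)$.

For $b_n>x_0$ let $\zeta_n:=\inf\{t\ge0:X(t)\ge b_n\}$. Because $U'\ge p$, the control lowers $U(X)$ by at least $p$ per unit removed. It\^o's formula and Fatou's lemma give, as for \eqref{e:upper},
\[
\EE\big[U(X(t\wedge\zeta_n))+\widehat\Pi(t\wedge\zeta_n)\big]\le U(x_0)+(h^*+\e)t .
\]
Thus $U(b_n)\PP(\zeta_n\le t)$ is bounded in $n$, so $\zeta_n\uparrow\infty$. The upper bound follows by monotone convergence, on letting $t\to\infty$ and then $\e\downarrow0$.

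The function $\widehat G:=h^*\xi-\gamma g$ satisfies $A\widehat G+\gamma c=h^*$ and $\widehat G'(\hat y)=p$. Under reflection at $\hat y$, the process $\widehat\Pi(t)+\widehat G(X(t))-h^*t$ is therefore a continuous local martingale. The derivation of \eqref{e:lower} now applies with $\widehat\Pi$, $\widehat G$, $h^*$, $\hat y$ and $h^*-\gamma\bar c$ in place of $\Pi$, $G$, $F^*$, $y^*$ and $\kappa$. As before, it yields both the limit and \eqref{e:trans}.

(iii) We have $F(w,y)=\big(\int_w^yh\,d\xi-K\big)/B\xi(w,y)<h^*$. Fixing an arbitrarily short interval around $\hat y$ and letting $K\downarrow0$ shows that $\sup F\to h^*>\gamma\bar c$. Theorem~\ref{thm} thus applies for small $K$. The interval $\{h>F^*\}$ has endpoints $w^*$ and $y^*$, contains $\hat y$, and eventually excludes any given $x\ne\hat y$. Hence both endpoints tend to $\hat y$.
\end{proof}

\section{Conclusions and Remarks}\label{s:end}

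Under the hypotheses of HSZ, the inequality $g'\le\bar c\,\xi'$ and the positive fixed cost replace the boundary analysis of $F$. Together with the growth of $\xi'$ at $b$, they confine the good threshold pairs to a compact set. They also allow the potential $G$ to be flattened near $a$: jumps from below $\ell$ are unprofitable, and the $\e$-perturbation compensates for the flattening on all other jumps. The resulting bound holds for every policy, so \eqref{e:trans} can be dropped from the definition of admissibility without changing the value.

The sensitivity analysis, the overtaking results and the convergence of invariant measures in HSZ are separate from the optimality theorem and are not treated here.

\begin{thebibliography}{99}

\bibitem[Alvarez and Hening(2022)]{AH22}
L.~H.~R. Alvarez E. and A.~Hening (2022). Optimal sustainable harvesting of populations in random environments. \emph{Stochastic Process. Appl.} 150. arXiv:1807.02464.

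\bibitem[Christensen and Sohr(2020)]{CS20}
S.~Christensen and T.~Sohr (2020). A solution technique for L\'evy driven long term average impulse control problems. \emph{Stochastic Process. Appl.} 130. arXiv:1909.10182.

\bibitem[Cohen et~al.(2022)]{CHS22}
A.~Cohen, A.~Hening and C.~Sun (2022). Optimal ergodic harvesting under ambiguity. \emph{SIAM J. Control Optim.} 60. arXiv:2104.10626.

\bibitem[Dinkelbach(1967)]{Din67}
W.~Dinkelbach (1967). On nonlinear fractional programming. \emph{Management Sci.} 13, 492--498.

\bibitem[He et~al.(2017)]{HYZ17}
S.~He, D.~Yao and H.~Zhang (2017). Optimal ordering policy for inventory systems with quantity-dependent setup costs. \emph{Math. Oper. Res.} 42. arXiv:1501.00783.

\bibitem[Helmes et~al.(2017)]{HSZ17}
K.~L. Helmes, R.~H. Stockbridge and C.~Zhu (2017). Continuous inventory models of diffusion type: long-term average cost criterion. \emph{Ann. Appl. Probab.} 27. arXiv:1510.06656.

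\bibitem[Helmes et~al.(2018)]{HSZ18}
K.~L. Helmes, R.~H. Stockbridge and C.~Zhu (2018). A weak convergence approach to inventory control using a long-term average criterion. \emph{Adv. in Appl. Probab.} 50. arXiv:1702.01041.

\bibitem[Helmes et~al.(2026)]{HSZ26}
K.~L. Helmes, R.~H. Stockbridge and C.~Zhu (2026). Long-term average impulse and singular control of a growth model with two revenue sources. arXiv:2601.09646.

\bibitem[Karlin and Taylor(1981)]{KT81}
S.~Karlin and H.~M. Taylor (1981). \emph{A Second Course in Stochastic Processes}. Academic Press, New York.

\bibitem[Liang et~al.(2020)]{LLZ}
G.~Liang, Z.~Liu and M.~Zervos (2020). Singular stochastic control problems motivated by the optimal sustainable exploitation of an ecosystem. arXiv:2008.05576.

\bibitem[Protter(2005)]{Pro05}
P.~E. Protter (2005). \emph{Stochastic Integration and Differential Equations}, 2nd edition. Springer, Berlin.

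\bibitem[Saarinen(2026)]{Saa26}
H.~Saarinen (2026). Barrier strategies in discounted and ergodic singular control problems. arXiv:2612.36739.

\end{thebibliography}
\end{document}
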